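# A Short Proof of Fisher Consistency for Robust Spatial Functional Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives an elementary proof that the robust functional principal component (RFPC) estimator of Beyaztas, Mandal and Shang for spatial functional linear regression is Fisher-consistent. The existing proof identifies each robust direction with a covariance eigenfunction and then invokes a central limit theorem. Neither step is needed. After rescaling, the robust directions are shortest vectors on a cylinder, which forces them to span the space that carries the predictor. The mean and variance of a Huber-transformed normal variable then finish the proof. The argument holds at every sample size and requires no elliptical symmetry, eigenvalue gap or asymptotic condition.

*Keywords*: Fisher consistency; functional principal component analysis; M-estimation; projection pursuit; spatial autoregressive model.

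## 1 Introduction

Regression of a scalar response on a curve goes back at least to Hastie and Mallows (1993). For areal data, adding a spatial lag of the response gives the spatial autoregressive scalar-on-function regression model (SSoFRM; see, e.g., Huang et al., 2021). Beyaztas et al. (2024) estimate this model robustly by projecting the curves onto the RFPC basis of Bali et al. (2011) and applying the M-estimator of Tho et al. (2023) to the scores. Their main theorem (Theorem B.1) states that the resulting estimator is Fisher-consistent. Their results on asymptotic consistency and the influence function both rest on it.

Their proof imports three results: 1) Fisher consistency of a functional M-estimator of location, 2) Fisher consistency of each RFPC direction, and 3) a central limit theorem for the estimating function. The first two are taken from Kalogridis and Van Aelst (2019). The second belongs to the theory of projection pursuit at elliptical distributions (Li and Chen, 1985; Croux and Ruiz-Gazen, 2005; Bali et al., 2011). The third uses a theorem and eight supplementary lemmas of Tho et al. (2023). More recently, Mutis et al. (2026) proved Fisher consistency for a redescending variant, assuming that its population equation has a unique root.

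This study proves the theorem without these results. The estimate of the coefficient function depends on the robust directions only through their span, so the individual directions need not be identified. The span is found by an orthogonal projection. Even the short classical argument for the directions, which computes the law of every projection and then maximizes a quadratic form, is avoided. As a consequence, the proof also covers distributions at which the robust directions are not eigenfunctions.

Several ingredients have precedents. Restricting projection pursuit to the span of the data is a known computational device (Hubert et al., 2002), and describing a homogeneous function by a level set is the idea of the Minkowski functional. The moment calculation is standard: the constants of Tho et al. (2023) are designed to center their equations, as in Proposal 2 of Huber (1964), and Mutis et al. (2026) use the same principle. The contribution here is the shortest-vector argument, which reduces the whole theorem to that calculation.

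Sections 2 and 3 define the model and the estimator. Section 4 lists the conditions, Section 5 contains the proof, and Section 6 concludes.

## 2 Model and notations

Let $\mathcal H=\mathcal L^2(\mathcal I)$, where $\mathcal I$ is a compact interval, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. The curves $\mathcal X_1,\dots,\mathcal X_n$ each have the distribution of a random element $\mathcal X$ of $\mathcal H$. The SSoFRM is

$$
Y=\beta_0\mathbf 1_n+\rho_0WY+\big(\langle\mathcal X_i,\beta\rangle\big)_{i=1}^n+\epsilon, \tag{1}
$$

where $\beta\in\mathcal H$ and $W$ is a known nonnegative $n\times n$ matrix with zero diagonal. As in the likelihood and estimating equations of Beyaztas et al. (2024), the error $\epsilon$ is $N(0,\sigma_0^2I_n)$ given the curves, with $\sigma_0>0$.

We write $\mathcal F$ for the joint law of the curves and $Y$, and put $S(\rho)=I_n-\rho W$ and $G(\rho)=WS(\rho)^{-1}$. The standard normal distribution function is $\Phi$.

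## 3 Estimation

Fisher consistency concerns the population version of an estimator, so both stages are described in that form.

### 3.1 RFPC basis

Fix $c_0>0$ and $0<\delta<1$. We normalize Tukey's loss to have maximum one, as in Bali et al. (2011):

$$
\varphi_1(x)=\begin{cases}1-(1-x^2/c_0^2)^3,&|x|\le c_0,\\ 1,&|x|>c_0.\end{cases}
$$

The M-scale $s(\alpha)$ in the direction $\alpha\in\mathcal H$ is the positive solution of

$$
\mathrm E\,\varphi_1\!\left(\frac{\langle\alpha,\mathcal X\rangle-\mu_\alpha}{s(\alpha)}\right)=\delta,
$$

with $s(\alpha)=0$ if the projection is almost surely constant. The center $\mu_\alpha$ may be a location of the projection or the projection of a location of $\mathcal X$. We use only that a location functional changes sign with its argument.

An RFPC basis is any sequence $\widehat\phi_1,\dots,\widehat\phi_K$ in which $\widehat\phi_k$ maximizes $s$ over the unit vectors of

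$$
\mathcal B_k=\{\alpha\in\mathcal H:\langle\alpha,\widehat\phi_j\rangle=0\text{ for all }j<k\}.
$$

### 3.2 M-estimate

Let $Z$ be the matrix with rows $(1,\langle\mathcal X_i,\widehat\phi_1\rangle,\dots,\langle\mathcal X_i,\widehat\phi_K\rangle)$. For $\Theta=(\theta,\sigma,\rho)$, define

$$
\epsilon^*=\frac{S(\rho)Y-Z\theta}{\sigma},\qquad u_c=\varphi_{2,c}(\epsilon^*),
$$

where the Huber function $\varphi_{2,c}(x)=\max\{-c,\min(x,c)\}$ acts on each coordinate. With tuning constants $c_1,c_2,c_3>0$, the estimating function is

$$
\eta_R(\Theta;Y)=\begin{bmatrix}\eta_1\\ \eta_2\\ \eta_3\end{bmatrix}
=\begin{bmatrix}
Z^\top u_{c_1}\\
u_{c_2}^\top u_{c_2}-n\widetilde\varrho(c_2)\\
\sigma^{-1}[G(\rho)Z\theta]^\top u_{c_3}+u_{c_3}^\top G(\rho)^\top u_{c_3}-\widetilde\varrho(c_3)\operatorname{tr}G(\rho)
\end{bmatrix}, \tag{2}
$$

where $\widetilde\varrho(c)=2c^2[1-\Phi(c)]-2c\Phi'(c)+2\Phi(c)-1$. The M-estimate solves $\eta_R=0$, and its population version solves $\mathrm E\,\eta_R=0$. A root with $\theta=(\widehat\beta_0,\widehat\beta_1,\dots,\widehat\beta_K)^\top$ yields $\widehat\beta(t)=\sum_{k=1}^K\widehat\beta_k\widehat\phi_k(t)$.

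In the RFPC basis the true parameter is $\Theta_0=(\theta_0,\sigma_0,\rho_0)$, where $\theta_0=(\beta_0,b_1,\dots,b_K)^\top$ and $b_k=\langle\beta,\widehat\phi_k\rangle$. Following Beyaztas et al. (2024), the estimators are *Fisher-consistent* if this parameter reproduces the coefficient function and solves the population equation:

$$
\sum_{k=1}^Kb_k\widehat\phi_k=\beta,\qquad \mathrm E\,\eta_R(\Theta_0;Y)=0. \tag{3}
$$

We shall also verify that their Algorithm 2 selects this root, a point their proof leaves implicit. The population form of that algorithm, with its suggested maximum likelihood start, begins at the maximizer of the expected Gaussian log-likelihood and repeats

$$
\theta\leftarrow\theta+\sigma\,[\mathrm E\,Z^\top DZ]^{-1}\mathrm E\,\eta_1,\qquad
\sigma^2\leftarrow\sigma^2\Big[1+\frac{\mathrm E\,\eta_2}{n\widetilde\varrho(c_2)}\Big],\qquad
\rho\leftarrow\operatorname*{argmin}_\rho\,(\mathrm E\,\eta_3)^2. \tag{4}
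$$

Here $D$ is diagonal with entries $\min\{1,c_1/|\epsilon_i^*|\}$, and $\rho$ is kept if it is already a minimizer. We have corrected two misprints in the algorithm: a transpose in place of the inverse, and a missing square on $\sigma$.

## 4 Conditions

The conditions of Beyaztas et al. (2024) are as follows.

- $C_1$. There is a finite Karhunen–Loève expansion $\mathcal X=\sum_{k=1}^Ka_k\phi_k$, with eigenvalues $\lambda_1>\dots>\lambda_K>0$.
- $C_2$. The function $\beta$ belongs to $\mathcal H_K=\operatorname{span}\{\phi_1,\dots,\phi_K\}$.
- $C_3$. The scores have a spherically symmetric joint density.
- $C_4$. $\mathrm E\|\mathcal X\|^4<\infty$.
- $C_5$. The entries of $Z$ are constants bounded uniformly in $n$.
- $C_6$. The matrix $W$ is the row normalization of distance-based weights $m(d_{ii'})$, and $\rho_0\in J=(-|\lambda_{\min}(W)|^{-1},1)$.
- $C_7$. The absolute row and column sums of $W$ and $S(\rho)^{-1}$ are bounded uniformly in $n$ and $\rho$.
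- $C_8$. At $\Theta_0$, the matrices $n^{-1}\mathrm E[\eta_R\eta_R^\top]$ and $-n^{-1}\mathrm E[\partial\eta_R/\partial\Theta^\top]$ have positive definite limits.

Two of these need interpretation. For $K\ge2$, condition $C_3$ is compatible with $C_1$ only when applied to the standardized scores $a_k/\sqrt{\lambda_k}$, as in Kalogridis and Van Aelst (2019). In $C_7$, the parameter $\rho$ must stay away from $1$, since $S(\rho)^{-1}\mathbf 1_n=\mathbf 1_n/(1-\rho)$. Neither point affects our proof.

Under $C_6$, the matrix $W$ is stochastic, similar to a symmetric matrix, and has trace zero. Its eigenvalues are therefore real, the largest is $1$, and the smallest is negative. Hence

$$
1-\rho\nu>0\quad\text{for every }\rho\in J\text{ and every eigenvalue }\nu\text{ of }W. \tag{5}
$$

Thus $C_1$, $C_2$, $C_6$ and either reading of $C_3$ imply the following condition, which is all that the theorem needs.

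- $C_0$. Both $\mathcal X$ and $\beta$ lie in a $K$-dimensional subspace $\mathcal H_K$. The coordinates of $\mathcal X$ in $\mathcal H_K$ have an even joint density and finite second moments. The matrix $S(\rho_0)$ is invertible.

Elements of $\mathcal H_K$ are regarded as linear combinations of $K$ fixed functions, so an identity in $\mathcal H_K$ holds at every $t\in\mathcal I$.

## 5 Consistency

**Theorem 5.1.** *Assume $C_1$–$C_8$, or merely $C_0$. Then an RFPC basis exists, and (3) holds for every such basis and every $n$. That is, the RFPC-based estimators $[\widehat\beta_0,\widehat\beta(t),\widehat\sigma,\widehat\rho]$ are Fisher-consistent.*

*Proof of Theorem 5.1.* **Step 1: the span.** Since $\mathcal X$ and $-\mathcal X$ have the same law, $\mu_\alpha=0$. Put

$$
h(\gamma)=\mathrm E\,\varphi_1(\langle\gamma,\mathcal X\rangle),\qquad L=\{\gamma\in\mathcal H:h(\gamma)=\delta\},
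$$

and let $P$ be the orthogonal projection onto $\mathcal H_K$. The set $L$ is closed, by bounded convergence. It is a cylinder, in the sense that $h(P\gamma)=h(\gamma)$, because $\mathcal X\in\mathcal H_K$.

Let $\alpha$ be a unit vector. If $P\alpha=0$, then $s(\alpha)=0$ and the ray through $\alpha$ misses $L$. Otherwise $\langle\alpha,\mathcal X\rangle\ne0$ almost surely, so $h(r\alpha)$ rises continuously from $0$ to $1$ as $r$ goes from $0$ to $\infty$, strictly while it is below $1$. The ray then meets $L$ exactly once, at $\alpha/s(\alpha)$. Therefore, when $L\cap\mathcal B_k$ is nonempty, the possible choices of $\widehat\phi_k$ are exactly the directions of its shortest vectors.

Suppose that $k\le K$ and $\widehat\phi_j\in\mathcal H_K$ for all $j<k$. Then $\mathcal B_k\cap\mathcal H_K$ has dimension $K-k+1\ge1$, so its closed subset $L\cap\mathcal B_k\cap\mathcal H_K$ is nonempty and has a shortest vector. The projection $P$ maps $L\cap\mathcal B_k$ into this subset, because $\langle P\gamma,\widehat\phi_j\rangle=\langle\gamma,\widehat\phi_j\rangle$ for $j<k$. It also strictly shortens every vector outside $\mathcal H_K$. Hence $L\cap\mathcal B_k$ has shortest vectors, and all of them lie in $\mathcal H_K$. By induction, RFPC bases exist, and each is an orthonormal basis of $\mathcal H_K$.

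**Step 2: the estimating equation.** Since $\beta\in\mathcal H_K$, Step 1 gives $\beta=\sum_kb_k\widehat\phi_k$, the first identity in (3). Model (1) therefore reads $S(\rho_0)Y=Z\theta_0+\epsilon$, and at $\Theta_0$ we have $\epsilon^*=\epsilon/\sigma_0$.

Condition on the curves. The coordinates of $u_c$ are then independent, and they have mean zero because $\varphi_{2,c}$ is odd. By integration by parts, their variance is

$$
\int_{-c}^cx^2\Phi'(x)\,dx+2c^2[1-\Phi(c)]=\widetilde\varrho(c).
$$

Consequently, for every fixed $n\times n$ matrix $M$,

$$
\mathrm E\,u_c=0,\qquad \mathrm E\,u_c^\top Mu_c=\widetilde\varrho(c)\operatorname{tr}M.
$$

Taking $M=I_n$ and $M=G(\rho_0)^\top$ shows that all three rows of (2) have conditional mean zero. They are integrable, since $u_c$ is bounded and $\mathrm E\|\mathcal X\|<\infty$. Hence $\mathrm E\,\eta_R(\Theta_0;Y)=0$. $\square$

The corollary below shows that the algorithm returns this root. It uses the classical likelihood argument of Wald (1949). For identification in spatial autoregressions more generally, see Lee (2004).

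**Corollary 5.1.** *Under $C_0$ and $C_6$, the population algorithm of Section 3.2, run over $\rho\in J$, returns*

$$
\widehat\beta_0(\mathcal F)=\beta_0,\qquad \widehat\beta(\mathcal F)(t)=\beta(t)\ \ (t\in\mathcal I),\qquad \widehat\sigma(\mathcal F)=\sigma_0,\qquad \widehat\rho(\mathcal F)=\rho_0.
$$

*Proof of Corollary 5.1.* By Theorem 5.1, the updates (4) leave $\Theta_0$ unchanged. It suffices to show that the algorithm starts there.

Under the parameter $\Theta$, the law of $Y$ given the curves is normal with mean $S(\rho)^{-1}Z\theta$ and precision matrix $\sigma^{-2}S(\rho)^\top S(\rho)$. By Jensen's inequality, $\Theta$ maximizes the expected log-likelihood exactly when this law is almost surely the true one. In that case $\|S(\rho)x\|/\sigma=\|S(\rho_0)x\|/\sigma_0$ for all $x\in\mathbb R^n$. Taking $x$ to be an eigenvector of $W$ and using (5), we obtain

$$
\frac{1-\rho\nu}{\sigma}=\frac{1-\rho_0\nu}{\sigma_0}\qquad\text{for }\nu=1\text{ and }\nu=\lambda_{\min}(W).
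$$

Two affine functions of $\nu$ that agree at two points coincide, so $\sigma=\sigma_0$ and $\rho=\rho_0$. Equality of the means now gives $Z(\theta-\theta_0)=0$ almost surely. The scores have a density, so $\theta=\theta_0$. $\square$

We close with three remarks, none of which is used above.

**Remark 5.1 (fixed designs and other roots).** Step 2 conditions on the curves, so the theorem also holds when $Z$ is treated as constant, as in $C_5$. The corollary then requires $Z$ to have full column rank. Condition $C_8$ supplies this for large $n$, since $\mathrm E[\eta_1\eta_1^\top]=\widetilde\varrho(c_1)Z^\top Z$. Neither the original proof nor this one excludes other roots of the population equation. If uniqueness is assumed, as in Mutis et al. (2026), Theorem 5.1 identifies the estimator without reference to a starting value.

**Remark 5.2 (the individual directions).** Under $C_1$ and $C_3$, the known identity $\widehat\phi_k=\pm\phi_k$ can also be read from Step 1. Sphericity of the standardized scores gives $\langle\gamma,\mathcal X\rangle$ the law of $\sqrt{q(\gamma)/\lambda_1}\,a_1$, where $q(\gamma)=\sum_k\lambda_k\langle\gamma,\phi_k\rangle^2$. So $L\cap\mathcal H_K$ is an ellipsoid on which $q$ is constant. Its successive shortest vectors lie along its axes $\phi_1,\dots,\phi_K$.

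**Remark 5.3 (a case beyond the earlier argument).** Under $C_0$ that identity can fail. Take $K=2$ and $\delta=1/2$, and first let $(a_1,a_2)$ be uniform on the four points $(\pm2,0)$ and $(0,\pm1)$. Then

$$
h(\gamma_1\phi_1+\gamma_2\phi_2)=\tfrac12\varphi_1(2\gamma_1)+\tfrac12\varphi_1(\gamma_2).
$$

At $\gamma=c_0(0.4\phi_1+0.15\phi_2)$ we have $\|\gamma\|<0.43c_0$ and $h(\gamma)>0.509$, whereas $h(0.43c_0\phi_k)<1/2$ for $k=1,2$. Now add independent $N(0,\tau^2I_2)$ noise to the scores. For small $\tau>0$ these inequalities persist, the scores have an even density, and the eigenfunctions are still $\phi_1$ and $\phi_2$. The set $L$ contains a vector shorter than $0.43c_0$, but has no such vector on either axis. Thus $\widehat\phi_1$ is not an eigenfunction, although Theorem 5.1 applies.

## 6 Conclusion

Fisher consistency of the RFPC-based estimator follows from two facts: the robust directions span the space of the predictor, and the Huber-transformed errors are centered and uncorrelated with known variance. Theorem 5.1 does not use $C_4$, $C_5$, $C_7$ or $C_8$, the distinct eigenvalues in $C_1$, or the rotational symmetry in $C_3$. Two questions remain for further research:

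1) Step 1 uses the finite expansion of the predictor. For an infinite expansion, the bias caused by truncation would have to be bounded.
2) The robust partial least squares basis of Beyaztas et al. (2024) is not covered by their theorem or ours. Step 2 applies to any nonrandom orthonormal basis of $\mathcal H_K$, so it would suffice to show that a population version of that basis spans $\mathcal H_K$.
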